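# Constrained Hardy Space Approximation: Boundary Behavior of the Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $\|f-\phi\|_{L^p(K)}$ over $f\in H^\infty(\mathbb D)$ with $|f|\le g$. Here $K$ is a closed subset of the unit circle of positive measure, $g>0$ and $\phi$ are continuous, and $|\phi|\le g$ on $K$. Schneck proved that the solution has an extremal property almost everywhere. He left open whether, for $p=\infty$, Dini continuous data make it continuous in the interior of $K$. Assuming that the minimum $\tau^*$ is positive, we prove that they do. For data of Hölder exponent $\alpha$, the solution is locally Hölder continuous off $\partial K$ with exponent $\min\{\alpha,1/2\}$, and $1/2$ cannot be increased. If the data are Hölder continuous and $K$ is a finite union of arcs, the solution lies in the disk algebra if and only if $\tau^*\ge g-|\phi|$ at every endpoint. This criterion persists for moduli of continuity $o(\log^{-2}(1/t))$ and fails for $O(\log^{-2}(1/t))$. For $p<\infty$ we complete the uniqueness theorem.

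## 1 Introduction

We write $\mathbb D$ for the unit disk, $H^q=H^q(\mathbb D)$ for the Hardy spaces, $H^1_0=\{l\in H^1:l(0)=0\}$, and $\mathcal A(\mathbb D)$ for the disk algebra. Our subject is the problem

$$
\begin{array}{ll}\text{minimize}&\|f-\phi\|_{L^p(K)}\\ \text{subject to}& f\in H^\infty,\quad |f|\le g\ \text{ on }\partial\mathbb D,\end{array}\tag{H-OPT$_p$}
$$

which Schneck [10] introduced for the design of causal filters. With $\mathcal A(\mathbb D)$ in place of $H^\infty$ it is called ($\mathcal A$-OPT$_p$). Except in Theorem 1, $K\subset\partial\mathbb D$ is closed and of positive measure, $g\in C(\partial\mathbb D)$ is positive, and $\phi\in C(K)$ satisfies $|\phi|\le g$. A solution $f^*$ of (H-OPT$_p$) exists by a normal families argument. We denote the minimum by $\tau^*$, and the boundary and interior of $K$ in $\partial\mathbb D$ by $\partial K$ and $K^\circ$.

Let $\omega(t)$ be the larger of the moduli of continuity of $g$ and $\phi$ with respect to arc length. The data are *Dini continuous* if $\int_0^1\omega(t)\,dt/t<\infty$. For $\tau>0$ put

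$$S_\tau(\zeta)=\{w\in\mathbb C:\ |w|\le g(\zeta),\ \ |w-\phi(\zeta)|\le\tau\text{ if }\zeta\in K\},\qquad S=S_{\tau^*}.$$

Each of these sets is a disk or a lens with nonempty interior.

Suppose that $\tau^*>0$. The main theorem of [10], its Theorem 2, says that $f^*(\zeta)\in\partial S(\zeta)$ almost everywhere if $p=\infty$, and that $|f^*|=g$ almost everywhere off $K$ if $p<\infty$. It also gives uniqueness, except for $p=1$ and $K=\partial\mathbb D$. Related saturation theorems are due to Helton and Howe [6], Baratchart, Leblond and Partington [1], and Baratchart, Leblond and Seyfert [2].

For $p=\infty$, $K=\partial\mathbb D$ and large $g$ one recovers the Nehari problem. There much more is known, by the work of Carleson and Jacobs [3] (see also [5, Chapter IV]):

(i) If $\phi$ is Dini continuous, then $f^*$ is continuous. No weaker condition on the modulus of continuity suffices.

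(ii) If $\phi$ is Hölder continuous with exponent $\alpha<1$, then so is $f^*$.

Hui [8] extended (i) to constraint sets bounded by analytic curves. Helton and Marshall [7] and Słodkowski [13] studied more general families of sets. Using Hui's method, Schneck obtained continuity on arcs where $f^*$ stays on one of the two circles that bound $S(\zeta)$. Because of the corners of the lens, continuity on all of $K^\circ$ was left open [10, Remark 9]. At $\partial K$ the sets $S(\zeta)$ jump, and [10, Example 8] shows that $f^*$ can be discontinuous.

For a related mixed Riemann–Hilbert problem, Černe [4] constructs Hölder solutions and proves regularity of continuous solutions of a prescribed form. He assumes smooth curves that meet transversally at two fixed transition points. In our problem the set where the active constraint changes is unknown, and continuity is itself the question.

In this paper we pass from the almost everywhere statement to the behavior of $f^*$ at individual points. Section 2 contains the duality argument. It also settles uniqueness for $p=1$ and extends [10, Theorem 11], on approximation by continuous functions, from finite unions of arcs to all closed $K$. Our main results, Theorems 5 and 13, concern $p=\infty$ and $\tau^*>0$. In Section 3 we prove (i) away from $\partial K$, which answers Schneck's question, and we show that (ii) holds there for $\alpha\le1/2$ but for no larger $\alpha$. In Section 4 we decide continuity at the endpoints of $K$ when $\omega(t)=o(\log^{-2}(1/t))$. For such data on finitely many arcs, this tells us exactly when ($\mathcal A$-OPT$_\infty$) is solvable. Section 5 lists what remains open.

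## 2 Duality, Uniqueness and Extremal Properties

For finite $p$, no continuity is needed and there is no exceptional case.

**Theorem 1.** *Let $1\le p<\infty$. Let $K$ be any measurable set of positive measure, and let $g,\phi$ be measurable with $0<\inf g\le\sup g<\infty$ and $|\phi|\le g$ on $K$. Then* (H-OPT$_p$) *has exactly one solution $f^*$. If $\tau^*>0$, then $|f^*|=g$ a.e. on $\partial\mathbb D\setminus K$.*

*Proof.* Let $\Phi(\zeta,w)=|w-\phi(\zeta)|^p$ for $\zeta\in K$ and $\Phi(\zeta,w)=0$ otherwise. Put
$$\Phi^*(\zeta,v)=\max_{|w|\le g(\zeta)}\big(\operatorname{Re}(wv)-\Phi(\zeta,w)\big).$$
The set $\{u:|u|\le g\}$ is convex and weakly compact in $L^2$. On it, $\int(\Phi(u)-\operatorname{Re}(ul))\,d\theta$ is convex and weakly lower semicontinuous in $u$. It is affine and continuous in $l\in H^1_0$, and its supremum over $l$ is infinite unless $u\in H^\infty$. The minimax theorem [12] therefore shows that a solution exists and that
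$$(\tau^*)^p=\sup_{l\in H^1_0}\Big(-\int\Phi^*(l)\,d\theta\Big).\tag{1}$$

Since $\Phi^*(v)\ge g|v|-(2\sup g)^p$, a maximizing sequence is bounded in $L^1$. By Komlós' theorem [9], every bounded sequence in $L^1$ has a subsequence whose Cesàro means converge a.e. to an integrable function $l$. These means are again maximizing, because $\Phi^*$ is convex. Being bounded in $L^1$, they converge in $L^{1/2}$. Hence $l\in H^{1/2}\cap L^1=H^1$ and $l(0)=0$. By Fatou's lemma, $l$ attains the supremum in (1).

For any solution $f^*$, the nonnegative function $\Phi(f^*)+\Phi^*(l)-\operatorname{Re}(f^*l)$ thus has integral zero. So for a.e. $\zeta$, the point $f^*(\zeta)$ maximizes $\operatorname{Re}(wl(\zeta))-\Phi(\zeta,w)$ over $|w|\le g(\zeta)$. If $l=0$, this forces $\tau^*=0$. Otherwise $l\ne0$ a.e., and so $|f^*|=g$ a.e. off $K$.

Suppose that $f_1\ne f_2$ are solutions. They differ a.e., so $\tau^*>0$, and $p=1$ by strict convexity. Their mean is a solution of modulus less than $g$ a.e., so $K$ has full measure. The concave function $\operatorname{Re}(wl)-|w-\phi|$ then has an interior maximum point, which is a maximum point over $\mathbb C$. It follows that $|l|\le1$ and $\operatorname{Re}((f_j-\phi)l)=|f_j-\phi|$, so $(f_j-\phi)l$ is real. Thus $(f_1-f_2)l\in H^1_0$ is real and must vanish, a contradiction. □

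From now on $p=\infty$. Part (a) of the next theorem is contained in the argument of [10], which follows [6]. We include the proof because it also gives (b).

**Theorem 2.** (a) *If $\tau^*>0$, then $f^*$ is unique, and there is a nonzero $l\in H^1_0$ such that for a.e. $\zeta$*
$$\operatorname{Re}\big((f^*(\zeta)-w)\,l(\zeta)\big)\ge0\qquad\text{for all }w\in S(\zeta).\tag{2}$$
*In particular, $f^*(\zeta)\in\partial S(\zeta)$ a.e.*

(b) *For every closed $K$ of positive measure, the infimum of* ($\mathcal A$-OPT$_\infty$) *equals $\tau^*$, even if only polynomials are admitted.*

For $\tau>0$ let $\mathcal O_\tau=\{u\in C(\partial\mathbb D):|u|<g\text{ on }\partial\mathbb D,\ |u-\phi|<\tau\text{ on }K\}$.

**Lemma 3.** *If $\mathcal O_\tau\cap\mathcal A(\mathbb D)=\emptyset$, there is a nonzero $l\in H^1_0$ such that $\operatorname{Re}\int ul\,d\theta\le0$ for every measurable $u$ with $u(\zeta)\in S_\tau(\zeta)$ a.e.*

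*Proof.* Extend $\phi$ continuously to the circle, keeping $|\phi|\le g$. The open convex set $\mathcal O_\tau$ contains $u_0=(1-\epsilon)\phi$ for small $\epsilon>0$. The theorems of Hahn–Banach and of F. and M. Riesz give a nonzero $l\in H^1_0$ for which the inequality holds on $\mathcal O_\tau$.

Let $u$ be as in the statement and $0<t<1$. Then $u_1=(1-t)u+tu_0$ satisfies the strict inequalities defining $\mathcal O_\tau$ a.e. By Lusin's theorem there is a closed set $Z$, with complement of arbitrarily small measure, on which $u_1$ is continuous and satisfies them everywhere. Extend $u_1|_Z$ to $u_2\in C(\partial\mathbb D)$. As $K$ is closed, $u_2$ satisfies the strict inequalities on an open neighborhood of $Z$. Choose a continuous cutoff $0\le k\le1$ supported there and equal to $1$ on $Z$.

Then $ku_2+(1-k)u_0$ belongs to $\mathcal O_\tau$, is bounded by $g$, and equals $u_1$ on $Z$. Hence $\operatorname{Re}\int u_1l\,d\theta\le0$. Now let $t\to0$. □

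*Proof of Theorem 2.* (a) Lemma 3 applies with $\tau=\tau^*$, and $\int f^*l\,d\theta=0$. Fix $w\in\mathbb Q+i\mathbb Q$. Let $u=w$ on the set where $w\in S(\zeta)$ and $\operatorname{Re}((w-f^*)l)>0$, and let $u=f^*$ elsewhere. Lemma 3 shows that this set is null, and (2) follows by density.

If $f\in H^\infty$ also satisfies $f(\zeta)\in S(\zeta)$ a.e., then $(f^*-f)l\in H^1_0$ has nonnegative real part by (2). It therefore vanishes, and $f=f^*$.

(b) Let $\tau>\tau^*$, and suppose that $\mathcal O_\tau$ misses $\mathcal A(\mathbb D)$. Take $l$ from Lemma 3. For small $t>0$, the function $u=(1-t)f^*+t(\min g)\,\bar l/|l|$ takes its values in $S_\tau$. But $\int ul\,d\theta>0$, a contradiction. So the open set $\mathcal O_\tau$ meets $\mathcal A(\mathbb D)$, and hence contains a polynomial. □

**Remark 4.** The uniqueness argument can be used to recognize solutions. Let $f\in H^\infty$ be feasible with $\|f-\phi\|_{L^\infty(K)}=\tau>0$, and let $0\ne l\in H^1_0$. Suppose that at a.e. $\zeta$, either

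- $|f|=g$ and $fl\ge0$, or
- $\zeta\in K$, $|f-\phi|=\tau$ and $(f-\phi)l\ge0$.

Then (2) holds for $f$ and $S_\tau$. So $f$ is the only $H^\infty$ function with values in $S_\tau$. Hence $f=f^*$ and $\tau=\tau^*$.

## 3 Continuity away from the boundary of $K$

Let $L$ be a compact convex set with nonempty interior. For $b\in\partial L$, the directions of the rays from $b$ that meet the interior of $L$ form an open arc. Its length is the interior angle at $b$. We write $\pi\gamma(L)\in(0,\pi]$ for the infimum of these angles, and we put $\gamma(\zeta)=\gamma(S(\zeta))$.

Off $K$ we have $\gamma(\zeta)=1$. On $K$, the law of cosines gives
$$\gamma(\zeta)=\frac12+\frac1\pi\arcsin\min\Big\{1,\ \frac{g(\zeta)^2+(\tau^*)^2-|\phi(\zeta)|^2}{2g(\zeta)\tau^*}\Big\}>\frac12,\tag{3}$$
where the inequality uses $|\phi|\le g$. We call $f^*$ *continuous at* $\zeta\in\partial\mathbb D$ if $f^*(z)$ has a limit as $z\to\zeta$ unrestrictedly in $\mathbb D$. Our first main result is

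**Theorem 5.** *Let $p=\infty$ and $\tau^*>0$.*

(a) *At every $\zeta\in\partial\mathbb D\setminus\partial K$, all cluster values of $f^*$ lie on $\partial S(\zeta)$. At every $\zeta\in\partial K$, they lie in $\{|w|\le g(\zeta)\}\setminus\operatorname{int}S(\zeta)$.*

(b) *If the data are Dini continuous, then $f^*$ extends continuously to $\overline{\mathbb D}\setminus\partial K$, and $f^*(\zeta)\in\partial S(\zeta)$ for every $\zeta\in\partial\mathbb D\setminus\partial K$.*

(c) *If $\omega(t)=O(t^\alpha)$ with $0<\alpha\le1$, then near each $\zeta\in\partial\mathbb D\setminus\partial K$ the function $f^*$ is Hölder continuous with any exponent $\beta$ satisfying $\beta\le\alpha$ and $\beta<\gamma(\zeta)$. In particular, $\beta=\min\{\alpha,1/2\}$ is always admissible.*

**Remark 6.** For continuously varying sets, statements like (a) are close to the results of [7, 13]. The new content of the theorem lies in (b) and (c). Lemma 7 adapts the first step of Carleson and Jacobs [3], using the classical reflection argument for $H^{1/2}$ functions that are positive on an arc. Their next step takes a logarithm to straighten the boundary, which is not available at a corner. We replace it by a decay estimate for the distance from $f^*(z)$ to $\partial S(\zeta)$.

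For real $v\in L^\infty(\partial\mathbb D)$ with conjugate function $\tilde v$, put $\Lambda_v=\exp(i(v+i\tilde v))$. Its boundary argument is $v$. If $\|v\|_\infty<\pi/2$, then $|\Lambda_v|\le C\operatorname{Re}\Lambda_v$ in $\mathbb D$, so $\Lambda_v$ is an outer function in $H^1$. If $v$ is smooth, then $\Lambda_v$ is bounded.

**Lemma 7.** *Let $\zeta_0\in\partial\mathbb D$ and $a\in\operatorname{int}S(\zeta_0)$. Then $|f^*-a|$ is bounded away from zero in $\mathbb D$ near $\zeta_0$.*

*Proof.* Since $K$ is closed and the data are continuous, there are $\epsilon>0$ and an open arc $I\ni\zeta_0$ such that $\{|w-a|\le\epsilon\}\subset S(\zeta)$ for all $\zeta\in I$. By (2), the function $P=(f^*-a)l$ satisfies $\operatorname{Re}P\ge\epsilon|l|$ a.e. on $I$. Hence $|f^*-a|\ge\epsilon$ and $|\operatorname{Arg}P|\le\text{const}<\pi/2$ a.e. on $I$.

Let $v=-\operatorname{Arg}P$ on $I$ and $v=0$ elsewhere. Then $P\Lambda_v=JQ^2$, where $J$ is the inner factor of $P$ and $Q\in H^1$ is outer. This product is positive on $I$, so $JQ=\bar Q$ a.e. on $I$. The $H^1$ functions $Q+JQ$ and $i(Q-JQ)$ are therefore real on $I$, and they continue analytically across $I$.

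So $J=JQ/Q$ continues meromorphically across $I$. Being inner, it has no poles on $I$ and is unimodular there. Thus $|J|\ge1/2$ near $\zeta_0$. The same holds for the inner factor of $f^*-a$, which divides $J$. The outer factor of $f^*-a$ has modulus at least $\epsilon/2$ near $\zeta_0$, by the Poisson formula. □

The remaining estimates are local, and we state them in the upper half-plane. Let $D(x,r)=\{z:|z-x|<r,\ \operatorname{Im}z>0\}$ for $x\in\mathbb R$. The harmonic measure of the semicircle at $z\in D(x,r)$ is at most $2|z-x|/r$. We use this as follows.

Let $f$ be bounded and analytic on $D(x,r)$, and let $\Psi$ be continuous and subharmonic near the closure of its range. Let $A,\eta\ge0$. If $\Psi\circ f\le A$ on $D(x,r)$ and $\Psi\circ f\le\eta$ a.e. on the diameter, then
$$\Psi(f(z))\le\eta+2A|z-x|/r.\tag{4}$$

A *defining function* is a convex, 1-Lipschitz function $\rho:\mathbb C\to\mathbb R$ for which $\{\rho<0\}$ is bounded and nonempty. It defines the set $L=\{\rho\le0\}$, whose interior is $\{\rho<0\}$. The set $S(\zeta)$ is defined by
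$$\rho_\zeta(w)=\begin{cases}\max\{|w|-g(\zeta),\ |w-\phi(\zeta)|-\tau^*\},&\zeta\in K,\\ |w|-g(\zeta),&\zeta\notin K.\end{cases}$$

**Lemma 8.** *Let $\rho$ be a defining function, and let $\rho(a)<0$, $0<\epsilon<R$ and $\delta>0$. There is $\eta\in(0,1/4)$ such that the following hold for every $f$ analytic on a half-disk $D(x,r)$ with $\epsilon\le|f-a|\le R$.*

(a) *If $\rho\circ f\le\eta$ a.e. on the diameter, then $\rho\circ f\le\delta$ on $D(x,\eta r)$.*

(b) *If $\rho\circ f\ge-\eta$ a.e. on the diameter, then $\rho\circ f\ge-\delta$ on $D(x,\eta r)$.*

*Proof.* For (a), apply (4) with $\Psi=\rho$. For (b), let $G$ be the Green function of $\{\rho<0\}$ with pole $a$, extended by zero. It is continuous and subharmonic on $\mathbb C\setminus\{a\}$, and bounded on $\{|w-a|\ge\epsilon\}$. Its supremum on $\{\rho\ge-\eta\}$ tends to zero with $\eta$. By (4), so does the bound for $G\circ f$ on $D(x,\eta r)$. On the other hand, $G$ has a positive lower bound on $\{\rho\le-\delta\}$. □

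**Lemma 9.** *Let $\rho$ define $L$, and let $0<\gamma<\gamma(L)$. There are $c\in(0,1]$ and $h>0$ such that the following holds for all small $\delta>0$. If $\rho'$ is a defining function with $|\rho'-\rho|\le\delta$, and if $|\rho(w)|\le2\delta$, then there is a unit vector $e$ with*
$$\rho'(w+v)\le\rho'(w)-c|v|\qquad\text{for all }v\in V:=\{v:|v|\le h,\ |\arg(v/e)|\le\pi\gamma/2\}.$$

*Proof.* For $b\in\partial L$ choose a closed arc of directions, of length $\pi\gamma$, that point into the interior of $L$. By compactness there are $h_b,k_b>0$ such that $\rho(w+h_bu)\le-k_b$ for all $u$ in this arc and all $w$ in a neighborhood of $b$. Finitely many such neighborhoods cover $\partial L$, and they cover $\{|\rho|\le2\delta\}$ when $\delta$ is small.

Let $k$ be the least of the corresponding $k_b$, and let $\delta\le k/8$. Then $\rho'(w+h_bu)-\rho'(w)\le-k+4\delta\le-k/2$. By convexity, $\rho'(w+tu)-\rho'(w)\le-kt/(2h_b)$ for $0\le t\le h_b$. Take $h=\min h_b$ and $c=\min\{1,k/(2\max h_b)\}$. □

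The central estimate of the paper is

**Proposition 10.** *Let $\rho$ define $L$, and let $\rho(a)<0$, $0<\epsilon<R$ and $0<\beta<\gamma(L)$. There are $\delta_0,C>0$, depending only on these data, with the following property.*

*Let $f$ be analytic on $D(x_0,2r)$ with $\epsilon\le|f-a|\le R$, and let $\omega\ge0$ be nondecreasing. Suppose that $\rho_x$, $|x-x_0|<2r$, are defining functions with*
$$|\rho_x-\rho|\le\delta_0,\qquad|\rho_x-\rho_{x'}|\le\omega(|x-x'|),\qquad\rho_x(f(x))=0\ \text{ for a.e. }x.$$
*Then for $z,z'\in D(x_0,r/8)$ and $s=|z-z'|$,*
$$|f(z)-f(z')|\le C\Big(\big(\tfrac sr\big)^\beta+\int_0^r\min\big\{1,\tfrac st\big\}^\beta\,\omega(t)\,\frac{dt}t\Big).\tag{5}$$

*Proof.* Fix $\gamma\in(\beta,\gamma(L))$. Take $c,h,\delta$ from Lemma 9 with $\delta<ch$ and $\delta\le|\rho(a)|/4$. Take $\eta$ from Lemma 8 for $\delta/2$, and put $\delta_0=\min\{\eta,\delta/2\}$. For a fixed $x$ with $|x-x_0|<r$ let
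$$d(t)=\sup_{D(x,t)}|\rho_x\circ f|,\qquad0<t\le r.$$
Lemma 8 gives $d(\eta r)\le\delta$. Also $|\rho_x\circ f|\le\omega(t)$ a.e. on $(x-t,x+t)$.

*Step 1:* We claim that
$$d(\kappa t)\le\omega(t)+\frac2c\,\kappa^\gamma d(t)\qquad(0<t\le\eta r,\ 0<\kappa<1).\tag{6}$$
Let $z\in D(x,\kappa t)$ and $w=f(z)$. The required upper bound for $\rho_x(w)$ is (4) with $\Psi=\rho_x$.

For the lower bound, suppose that $\sigma:=-\rho_x(w)-\omega(t)>0$. Note that $\sigma\le\delta<h$ and $|\rho(w)|\le2\delta$. Take $e$ and $V$ from Lemma 9 for $\rho'=\rho_x$, and put $b=w-\sigma e$. Since $\rho_x$ is 1-Lipschitz,
$$\rho_x(b+v)\le\rho_x(w+v)+\sigma\le-\omega(t)-c|v|\qquad(v\in V).\tag{7}$$

Define $\Psi(b+v)=\operatorname{Re}\big((v/e)^{1/\gamma}\big)$ for $v\in V$, and $\Psi=0$ outside $b+V$. This function is nonnegative. It is continuous and subharmonic except on the circular arc of the sector $b+V$. By (7), the closure of $f(D(x,t))$ meets $b+V$ only where $|v|\le d(t)/c<h$, so it avoids that arc. Again by (7), $\Psi\circ f=0$ a.e. on the diameter. Now (4) gives
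$$\sigma^{1/\gamma}=\Psi(f(z))\le2\kappa\,(d(t)/c)^{1/\gamma},$$
which proves (6).

*Step 2:* We iterate in the usual way. Fix $\kappa\le1/2$ with $2\kappa^\gamma/c\le\kappa^\beta$, and let $t_n=\kappa^n\eta r$. Then
$$d(t_n)\le\kappa^{n\beta}\delta+\kappa^{-\beta}\sum_{j<n}(t_n/t_j)^\beta\omega(t_j).$$
Compare the $j$th term with an integral over $[t_j,2t_j]$. These intervals do not overlap, so we obtain
$$d(t)\le C\,\Omega(t),\qquad\Omega(t):=t^\beta\Big(r^{-\beta}+\int_t^r\frac{\omega(u)}{u^{1+\beta}}\,du\Big),\qquad0<t\le r.$$
For $t>\eta r$ this holds simply because $d$ is bounded by a constant.

*Step 3:* We show that $y|f'(x+iy)|\le Cd(2y)$ for $0<y\le r/2$. If $d(2y)>\delta$, this is Cauchy's estimate. Otherwise, Bloch's theorem shows that $f(D(x,2y))$ contains a disk of radius $c_0\,y|f'(x+iy)|$, where $c_0>0$ is absolute. Its center $w$ satisfies $\rho_x(w)-\rho_x(a)\ge|\rho(a)|/2$ and $|w-a|\le R$.

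By convexity, $\rho_x$ increases at rate at least $|\rho(a)|/(2R)$ beyond $w$ along the ray from $a$. Since $|\rho_x|\le d(2y)$ on the disk, the radius is at most $4Rd(2y)/|\rho(a)|$, as claimed.

As $\Omega(2y)\le2^\beta\Omega(y)$, we conclude that $|f'(x+iy)|\le C\Omega(y)/y$, uniformly for $|x-x_0|<r$. The function $\Omega(y)/y$ is decreasing. Integration along the polygon $z,\ z+is,\ z'+is,\ z'$ therefore gives
$$|f(z)-f(z')|\le C\int_0^s\Omega(y)\,\frac{dy}y.$$
By Fubini's theorem this is (5). □

*Proof of Theorem 5.* Fix $\zeta_0=e^{ix_0}$ and $a\in\operatorname{int}S(\zeta_0)$, and put $f(z)=f^*(e^{iz})$ and $\rho_x=\rho_{e^{ix}}$. By Lemma 7, $\epsilon\le|f-a|\le R$ on some half-disk about $x_0$. By Theorem 2, $\rho_x(f(x))=0$ a.e.

If $\zeta_0\notin\partial K$, then $|\rho_x-\rho_{x'}|\le\omega(|x-x'|)$ near $x_0$. Lemma 8 then shows that $\rho_{x_0}(f(z))\to0$ as $z\to x_0$. If $\zeta_0\in\partial K$, we still have $\rho_{x_0}\ge\rho_x-\omega(|x-x_0|)$, so Lemma 8(b) gives $\liminf\rho_{x_0}(f(z))\ge0$. Moreover, $|f^*|$ is bounded by the Poisson integral of $g$. This proves (a).

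For $\zeta_0\notin\partial K$, Proposition 10 applies with $\rho=\rho_{x_0}$ and small $r$. For Dini continuous data, the right side of (5) tends to zero with $s$, by dominated convergence. Together with (a), this proves (b).

In the situation of (c) we have $\omega(t)=O(t^\beta)$. Applying (5) with an exponent strictly between $\beta$ and $\gamma(\zeta_0)$ gives the bound $O(s^\beta)$. The last assertion follows from (3). □

**Remark 11.** The shape of the lens was used only in (3). Let $S(\zeta)$ be any compact convex sets with nonempty interior that depend Dini continuously on $\zeta$ in the Hausdorff metric, for $\zeta$ in an open arc $I$. Let $f\in H^\infty$ take its values in $S(\zeta)$ and satisfy (2) a.e. on $I$, with some nonzero $l\in H^1$. Taking for $\rho_\zeta$ the signed distance to $\partial S(\zeta)$, the same proof shows that $f$ is continuous on $\mathbb D\cup I$.

To construct examples we use the following device. Given a closed arc $J$ and an integer $n$, choose a smooth $\chi:\partial\mathbb D\to\partial\mathbb D$ of winding number $n$ that equals $1$ off $J$. Write $\chi=\zeta^ne^{iv}$ with $v$ real and smooth, and put $E_\chi=\Lambda_v\in H^\infty$. Then $\zeta^nE_\chi$ is a positive multiple of $\chi$ on the circle.

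**Example 12.** *For every $\gamma\in(1/2,1)$ there are $g,\phi\in C^\infty(\partial\mathbb D)$, with $K=\partial\mathbb D$, and a point $\zeta$ with $\gamma(\zeta)=\gamma$, at which $f^*$ satisfies no Hölder condition of exponent greater than $\gamma$.*

Choose $\tau\in(0,2)$ with $\gamma=\frac12+\frac1\pi\arcsin\frac\tau2$. Let $f$ map $\mathbb D$ conformally onto the lens $\{|w|<1,\ |w-1|<\tau\}$, whose angles are $\pi\gamma$. The map $f$ is a power between two Möbius transformations. So $1/f'$ is bounded, and $|f(z)-f(\zeta)|\asymp|z-\zeta|^\gamma$ at the two preimages $\zeta$ of the corners.

These two points divide the circle into open arcs $A_1$, where $|f|=1$, and $A_2$, where $|f-1|=\tau$. The outer normal $\zeta f'(\zeta)$ is a positive multiple of $f$ on $A_1$ and of $f-1$ on $A_2$. Take $J\subset A_2$ and $n=2$, and put
$$\phi=f-\bar\chi\,(f-1),\qquad l=zE_\chi/f'.$$
Then $\phi=1$ off $J$, and $\phi$ is smooth. Choose a smooth $g\ge1$ with $g=1$ on $A_1$ and $g\ge1+\tau$ on $J$.

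We have $|\phi|\le g$, $|f|\le g$ and $|f-\phi|=|f-1|\le\tau$. Moreover, $fl>0$ on $A_1$ and $(f-\phi)l>0$ on $A_2$. By Remark 4, $f^*=f$ and $\tau^*=\tau$.

Thus the exponent in Theorem 5(c) cannot exceed $\gamma(\zeta)$, and $1/2$ cannot be replaced by a larger constant.

## 4 Continuity at the endpoints of $K$

We call $\zeta\in\partial K$ an *endpoint* if $K$ contains an arc on one side of $\zeta$ and misses an open arc adjacent to $\zeta$ on the other side. Our second main result is

**Theorem 13.** *Let $p=\infty$ and $\tau^*>0$, and let $\zeta$ be an endpoint of $K$.*

(a) *If $\tau^*<g(\zeta)-|\phi(\zeta)|$, then $f^*$ is not continuous at $\zeta$.*

(b) *If $\tau^*>g(\zeta)-|\phi(\zeta)|$ and the data are Dini continuous, then $f^*$ is continuous at $\zeta$.*

(c) *If $\tau^*=g(\zeta)-|\phi(\zeta)|$ and $\omega(t)=o(\log^{-2}(1/t))$ as $t\to0$, then $f^*$ is continuous at $\zeta$.*

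Part (a) is the observation behind [10, Example 8]. Near $\zeta$, the modulus of $f^*$ equals $g$ on one side and is at most $|\phi|+\tau^*$ on the other. The proof of (b) and (c) has three parts.

- We take a logarithm $F$ of a Möbius transform of $f^*$. The mean of $\operatorname{Im}F$ over small semicircles is monotone up to a convergent error.
- Hence $f^*$ either has a limit or winds around infinitely often in one fixed direction (Lemma 14).
- A barrier (Lemma 15) and the argument principle exclude infinite winding.

We first normalize. By rotating, reflecting and scaling, we may assume that $\zeta=1$, $g(1)=1$ and $\phi(1)=\phi_0\in[0,1]$, and that $e^{ix}\in K$ for small $x\ge0$ but not for small $x<0$. We write $f(z)=f^*(e^{iz})$, and we regard $g$, $\phi$ and $S$ as functions of $x$.

In both cases the data are Dini continuous and $\tau^*\ge1-\phi_0$. Fix $a\in(0,1)$ with $|a-\phi_0|<\tau^*$, and in case (c) also $a>\phi_0$. Then $a\in\operatorname{int}S(0)$. Let
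$$M(w)=\frac{w-a}{1-aw}.$$

By Lemma 7 and Theorem 5, for small $r_0$ the function $M\circ f$ is continuous on $\overline{D(0,r_0)}\setminus\{0\}$ and takes its values in a compact subset of $\mathbb C\setminus\{0\}$. Let $F=\log(M\circ f)$ and $U=\operatorname{Re}F$. Then $U$ is bounded. Since $|f(-x)|=g(-x)$ and $|f(x)|\le g(x)$,
$$|U(-x)|\le C_1\omega(x),\qquad U(x)\le C_1\omega(x)\qquad(0<x\le r_0).\tag{8}$$

**Lemma 14.** *Either $f$ has a limit at $0$, or $\operatorname{Im}F(z)\to+\infty$ as $z\to0$.*

*Proof.* We first show that the functions $F(r\,\cdot)$, for small $r$, are equicontinuous on
$$A=\{1/2\le|z|\le2,\ \operatorname{Im}z\ge0\}.$$
Apply Proposition 10 on $D(x_0,|x_0|/2)$ for small $x_0\ne0$. Take $\rho(w)=|w|-1$ if $x_0<0$, and take the defining function of $S(0)$ if $x_0>0$. The constants do not depend on $x_0$. For $s=\sigma|x_0|$ and $|x_0|\le1$, the right side of (5) is at most
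$$C\Big(\sigma^\beta+\int_0^1\min\{1,\sigma/t\}^\beta\,\omega(t)\,\frac{dt}t\Big),$$
which tends to zero with $\sigma$. Away from the real axis we use Cauchy's estimate. So the functions $f(r\,\cdot)$ are equicontinuous on $A$, and hence so are the functions $F(r\,\cdot)$. In particular, their oscillations on $A$ are uniformly bounded.

Let $m(r)=\frac1\pi\int_0^\pi\operatorname{Im}F(re^{i\theta})\,d\theta$. Cauchy's theorem for $F(z)/z$ on a half-annulus gives
$$\pi\big(m(r)-m(r_0)\big)=\int_r^{r_0}\big(U(-x)-U(x)\big)\frac{dx}x.\tag{9}$$
By (8) and the Dini condition, $m(r)$ has a limit $m_0\in(-\infty,+\infty]$ as $r\to0$. If $m_0=+\infty$, the bound on the oscillations gives the second alternative.

If $m_0$ is finite, then (8) and (9) give $\int_0^{r_0}|U(\pm x)|\,dx/x<\infty$. By equicontinuity, $U(x)\to0$ as $x\to0$ along the real axis. Since $U$ is bounded and harmonic, $U(z)\to0$ as $z\to0$.

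The functions $F(r\,\cdot)$ are now bounded and equicontinuous on $A$. Each of their uniform limits as $r\to0$ is analytic in the interior of $A$ and has real part zero, so it equals $im_0$. Thus $F(z)\to im_0$, and $f$ has a limit. □

**Lemma 15.** *There is a function $W$, analytic in the upper half-plane and continuous on its closure, such that $H=F-W$ satisfies*
$$\operatorname{Re}H(-x)<0\qquad\text{and}\qquad e^{H(x)}\notin(0,1]\tag{10}$$
*for all small $x>0$.*

*Proof.* Let $c_1=(1-a)/(1+a)$. Since $|M'|\le1/c_1$ on $\overline{\mathbb D}$, we have
$$1-|w|\ge c_1(1-|M(w)|)\qquad(w\in\overline{\mathbb D}).\tag{11}$$
Put $A_0=4C_1+8/c_1$. In case (b) let $\lambda(t)=A_0\omega(t)+t$. In case (c) let $\lambda(t)=k\log^{-2}(e/t)$, with a constant $k>0$ to be fixed below. In both cases $\lambda$ is nondecreasing on $(0,1]$, satisfies the Dini condition, and exceeds $A_0\omega(t)$ for small $t$. Define
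$$W(z)=-i\int_0^1\frac z{z+it}\,\lambda(t)\,\frac{dt}t.$$
For $\operatorname{Im}z\ge0$ we have $|z/(z+it)|\le\min\{1,|z|/t\}$. So $W$ is continuous up to the real axis, and $W(0)=0$. For $0<x\le1/2$, integrating over $[x,2x]$ only gives
$$\operatorname{Re}W(-x)=-\operatorname{Re}W(x)=\int_0^1\frac{x\,\lambda(t)}{x^2+t^2}\,dt\ge\frac{\lambda(x)}4.$$
Together with (8), this proves the first part of (10).

Suppose that $e^{H(x)}\in(0,1]$ for a small $x>0$. Then $M(f(x))=qe^{i\psi}$, where $\psi=\operatorname{Im}W(x)$ and $0<q\le e^{-\lambda(x)/4}\le1-\lambda(x)/8$. By (11),
$$|f(x)|\le1-c_1\lambda(x)/8<1-\omega(x)\le g(x).$$
We show that also $|f(x)-\phi(x)|<\tau^*$. This contradicts $f(x)\in\partial S(x)$, which holds by Theorem 5(b).

In case (b), the segment $M^{-1}([0,1])=[a,1]$ is a compact subset of $\{|w-\phi_0|<\tau^*\}$. Since $\psi\to0$ and $\phi(x)\to\phi_0$ as $x\to0$, the inequality holds for small $x$.

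In case (c), consider $N(q,\psi)=\tau^*-|M^{-1}(qe^{i\psi})-\phi_0|$. It is even in $\psi$, and it is smooth near $[0,1]\times\{0\}$ because $a>\phi_0$. By (11), $N(q,0)=1-M^{-1}(q)\ge c_1(1-q)$. Hence, for small $\psi$,
$$N(q,\psi)\ge c_1(1-q)-C_2\psi^2,$$
with $C_2$ independent of $k$. For small $x$,
$$|\psi|\le\int_0^1\min\{1,x/t\}\,\lambda(t)\,\frac{dt}t\le\frac{2k}{\log(e/x)}.$$
Therefore
$$\tau^*-|f(x)-\phi_0|\ge\frac{c_1k/8-4C_2k^2}{\log^2(e/x)}.$$
Fix $k$ so small that the numerator is positive. By hypothesis, the right side then exceeds $\omega(x)$ for small $x$. This gives $|f(x)-\phi(x)|<\tau^*$. □

*Proof of Theorem 13(b) and (c).* Suppose that $f$ has no limit at $0$. By Lemma 14, $\operatorname{Im}H(z)\to+\infty$ as $z\to0$. Choose $r_1$ so that (10) holds for $0<x\le r_1$. Choose an integer $n$ with $\operatorname{Im}H<2\pi n$ on the semicircle $|z|=r_1$, and then $r<r_1$ with $\operatorname{Im}H>2\pi n$ on the semicircle $|z|=r$.

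The function $H_1=H-2\pi in$ has no zeros on the boundary of the half-annulus between these semicircles. We follow a continuous branch of its argument in the positive direction, starting at $r_1$.

| Part of the boundary | Property of $H_1$ | Range of $\arg H_1$ |
|---|---|---|
| outer semicircle | $\operatorname{Im}H_1<0$ | $(-\pi,0)$ |
| $[-r_1,-r]$ | $\operatorname{Re}H_1<0$ | $(-3\pi/2,-\pi/2)$ |
| inner semicircle | $\operatorname{Im}H_1>0$ | $(-2\pi,-\pi)$ |
| $[r,r_1]$ | $H_1\notin(-\infty,0]$ | $(-3\pi,-\pi)$ |

The argument returns to $r_1$ with a smaller value than it had at the start. So the winding number is negative, which is impossible for an analytic function. □

**Corollary 16.** *Let $K$ be a finite union of closed arcs of positive length, and let $\tau^*>0$. Suppose that $\omega(t)=o(\log^{-2}(1/t))$, as is the case for Hölder continuous data. Then the following are equivalent:*

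(a) ($\mathcal A$-OPT$_\infty$) *has a solution;*

(b) $f^*\in\mathcal A(\mathbb D)$;

(c) $\tau^*\ge g(\zeta)-|\phi(\zeta)|$ *for every $\zeta\in\partial K$.*

*Proof.* Theorem 2 gives the equivalence of (a) and (b). Theorems 5 and 13 give that of (b) and (c). □

Condition (c) holds automatically if $|\phi|=g$ on $\partial K$. This includes the high reflectance specification $|\phi|=g=1$ from the mirror design problem in [10].

The hypothesis on $\omega$ cannot be relaxed from $o$ to $O$. The threshold is the one in Kneser's classical oscillation criterion for $y''+qy=0$, and our example comes from an oscillatory Euler equation.

**Example 17.** *There are an arc $K$ and data with $\omega(t)=O(\log^{-2}(1/t))$ such that condition (c) of Corollary 16 holds, but $f^*$ is discontinuous at an endpoint.*

The function $y(\xi)=\xi^{1/2}\sin(\log\xi)$ solves $y''=-\frac54\xi^{-2}y$. Put
$$h=\frac{y-i\pi y'}{y+i\pi y'}.$$
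On the positive real axis $|h|=1$, and $h$ takes both values $\pm1$ at arbitrarily large points.

For large real $t$ and bounded $s$, the differential equation gives $y(t+is)=y(t)+isy'(t)$ and $y'(t+is)=y'(t)$, up to errors $O(t^{-2})(|y(t)|+|y'(t)|)$. Hence, uniformly for $-\pi/2\le s\le2\pi$,
$$h(t+is)=\frac{y(t)+i(s-\pi)y'(t)}{y(t)+i(s+\pi)y'(t)}+O(t^{-2}),$$
and the fraction is bounded. For $0\le s\le\pi$ it has modulus at most $1$ and distance at least $1/2$ from the point $1/2$. The distance is exactly $1/2$ when $s=\pi$.

So for large $T$, both $h$ and $h'$ are bounded on the half-strip $\Sigma=\{t\ge T,\ 0\le s\le\pi\}$, and $|h-\frac12|\ge\frac14$ there. On the upper side of $\Sigma$,
$$|h|\le1+O(t^{-2}),\qquad\big|h-\tfrac12\big|=\tfrac12+O(t^{-2}).\tag{12}$$

Let $\xi$ map $\mathbb D$ conformally onto the interior of $\Sigma$ with $\xi(1)=\infty$, and put $f=h\circ\xi$. The map $\xi$ is Hölder continuous away from $1$, and $\xi(z)+\log(1-z)$ is analytic near $1$. Let $K$ be the closed arc corresponding to the upper and left sides of $\Sigma$. Its endpoints are $1$ and $\zeta_1=\xi^{-1}(T)$. Take $J\subset K^\circ$ and $\chi$ of winding number $1$ as in Section 3. On $K\setminus\{1\}$ put
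$$\phi=f-\frac{\bar\chi}2\,\frac{f-1/2}{|f-1/2|},\qquad g=\max\{1,|f|,|\phi|\}.$$
Set $\phi(1)=1/2$, and set $g=1$ on the rest of the circle.

At $\zeta_1$ we have $|f|=1$, and $\phi$ lies on the segment from $1/2$ to $f$. So $g(\zeta_1)=1$, and the data are Hölder continuous away from $1$. At distance $x$ from $1$, (12) gives
$$|g-1|+\big|\phi-\tfrac12\big|=O(\log^{-2}(1/x)),$$
and the local Lipschitz constants of $g$ and $\phi$ are $O(1/x)$. To estimate $\omega(t)$, use the first bound for $x\le2\sqrt t$ and the second for $x\ge\sqrt t$. This yields $\omega(t)=O(\log^{-2}(1/t))$.

Finally, let $v=\operatorname{Arg}(1-1/(2f))$ off $K$ and $v=0$ on $K$. Since $|f|=1$ off $K$, we have $|v|\le\pi/6$. Thus
$$l=\frac{zE_\chi\Lambda_v}{f-1/2}\in H^1_0.$$
Off $K$ we have $|f|=g$ and $fl>0$. On $K$ we have $|f|\le g$, $|f-\phi|=1/2$ and $(f-\phi)l>0$. By Remark 4, $f^*=f$ and $\tau^*=1/2$.

Condition (c) holds, because $g=1$ and $|\phi|\ge1/2$ at both endpoints. But $f^*$ has the two cluster values $\pm1$ at the endpoint $1$.

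## 5 Concluding Remarks

For $p=\infty$ and $\tau^*>0$, the corners of the constraint sets do not change the condition that guarantees continuity away from $\partial K$: as for the Nehari problem, it is the Dini condition. They do lower the Hölder exponent. For Hölder data on finitely many arcs, Corollary 16 reduces continuity on the whole circle to finitely many inequalities for the number $\tau^*$. When these fail, the polynomial discretizations of [11] cannot converge uniformly to $f^*$ on the circle, although polynomials do approach the minimum.

Three questions are not settled here. For points of $\partial K$ that are not endpoints we have only Theorem 5(a). We do not know whether the exponent $\beta=\gamma(\zeta)$ itself is admissible in a pointwise form of Theorem 5(c) when $\alpha>\gamma(\zeta)$. Finally, we make no claim about the continuity of the solution for $p<\infty$.
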